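# The exceptional states of the uncertainty principle for total influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coladangelo, Li and Slote proved an uncertainty principle for weighted total influence. They deduced that single-qubit measurements in two bases robustly certify every $n$-qubit target outside a set of measure $2^{-\Omega(n)}$. We determine the size, location and typical structure of the exceptional set.

For even $n$ and $n^{-c}\le\gamma=o(1)$, the targets with uncertainty constant at most $\gamma$ have Haar measure $\exp(-(1+o(1))2^{n/2}/\gamma)$. Yet every state has such a target within infidelity $(1+o(1))2^{-n/2}/\gamma$, and a typical state has none closer. When the principle fails, it almost always fails at a Dirac comb. We also give a new post-processing of the same measurements whose exceptional set has measure at most $\exp(-2^{(1-\delta)n})$.

The main step reduces the weighted principle for an adversarially perturbed target to the classical inequality $\|g\|_1\|\hat g\|_1\ge 2^{n/2}\|g\|_2^2$, with no loss in the constant.

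## 1 Introduction

In state certification one must decide whether a lab state is close to a known pure target $\psi$. Huang, Preskill and Soleimanifar [HPS25] showed that nonadaptive single-qubit measurements can do this for almost every target. The word "almost" cannot be removed [GHO26].

Coladangelo, Li and Slote [CLS26], settling a conjecture of [CLSW26], showed that the test of [HPS25] becomes robust when it is run in both the standard and the Hadamard basis. Their result is a lower bound on
$$\operatorname{gap}(\psi)=\min_{g\perp\psi,\ \|g\|_2=1}\ \frac1n\Big(\mathbf{Inf}_{|\psi|^2}[g/\psi]+\mathbf{Inf}_{|\hat\psi|^2}[\hat g/\hat\psi]\Big),$$
where $\mathbf{Inf}_\mu$ is total influence weighted by $\mu$ (Section 2.1). The one-shot test rejects a state of infidelity $\iota$ with probability at least $\iota\cdot\operatorname{gap}(\psi)/2$, and this is attained. The uncertainty principle of [CLS26] says that $\operatorname{gap}(\psi)$ exceeds a constant for all but a $2^{-\Omega(n)}$ fraction of targets.

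We ask: *how much must a typical target be changed before the uncertainty principle fails, and what is the cheapest way to make it fail?* This matters because the test is run with a computed description of $\psi$. Its soundness depends on the gap of that description, which need not be a typical state.

The answer is sharp to leading order. In Theorems 1–3, $c>0$ is an absolute constant and $\epsilon>0$ is arbitrary. The statements hold for all even $n\ge n_0(\epsilon)$ and all
$$n^{-c}\le\gamma\le\gamma_0(\epsilon),$$
where $\gamma_0(\epsilon)>0$. Call $\psi$ *$\gamma$-exceptional* if $\operatorname{gap}(\psi)\le\gamma$.

**Theorem 1 (Exceptional targets are doubly exponentially rare).** *For Haar-random $\psi$,*
$$\exp\Big(-(1+\epsilon)\frac{2^{n/2}}{\gamma}\Big)\le\Pr[\operatorname{gap}(\psi)\le\gamma]\le\exp\Big(-(1-\epsilon)\frac{2^{n/2}}{\gamma}\Big).$$

**Theorem 2 (Exceptional targets are everywhere).** *Let $d_\gamma(\psi)$ be the infimum of $1-|\langle\psi,\psi'\rangle|^2$ over $\gamma$-exceptional states $\psi'$.*

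- *Every $\psi$ has $d_\gamma(\psi)\le(\gamma^{-1}+3)2^{-n/2}$ and $d_0(\psi)\le(n+3)2^{-n/2}$.*
- *With probability $1-o(1)$, a Haar-random $\psi$ has $d_\gamma(\psi)\ge(1-\epsilon)\gamma^{-1}2^{-n/2}$.*

So a description of a typical target with infidelity $o(2^{-n/2})$ is always safe to use. An error of $O(n2^{-n/2})$, on the other hand, can make the test accept a nearly orthogonal product state with certainty.

A *Dirac comb* is a state $|V|^{-1/2}\sum_{x\in x_0+V}(-1)^{s_0\cdot x}|x\rangle$, where $V\le\mathbb F_2^n$ has dimension $n/2$.

**Theorem 3 (Failure is caused by a comb).** *Condition a Haar-random $\psi$ on being $\gamma$-exceptional. With probability $1-o(1)$, every state $g\perp\psi$ that the test rejects with probability at most $\gamma/2$ has fidelity at least $1-\epsilon$ with a Dirac comb.*

These bounds are strong enough to cover very large families of targets at once.

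**Corollary 1 (Codes and circuits).** *There are absolute constants $c',\gamma_1>0$ such that, for even $n$ and $n^{-c}\le\gamma\le\gamma_1$, the following hold with probability $1-o(1)$.*

1. *A Haar-random subspace of dimension $d$ contains no $\gamma$-exceptional state if $d\le c'2^{n/2}/\gamma$. It contains one if $d\ge4\cdot2^{n/2}/\gamma$.*
2. *For Haar-random $\psi$, every circuit $U$ with at most $c'2^{n/2}/(\gamma n)$ two-qubit gates has $\operatorname{gap}(U\psi)>\gamma$.*

Thus a random encoding makes *all* states of $n/2-O(1)$ logical qubits robustly certifiable by this test, and rate $1/2$ is the threshold.

The exponent $n/2$ comes from the way the outcomes are scored. The measurements themselves allow more.

**Theorem 4 (A less fragile test).** *Fix $\delta,\epsilon\in(0,1)$. There are $\epsilon'>0$ and a test that uses $O_{\delta,\epsilon}(1)$ copies, with the same nonadaptive measurements and the same oracle as [CLS26], such that the following holds for large $n$ and all but an $\exp(-2^{(1-\delta)n})$ fraction of targets.*

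- *(Completeness) States of fidelity at least $1-\epsilon'$ are accepted with probability at least $2/3$.*
- *(Soundness) States of fidelity at most $1-\epsilon$ are rejected with probability at least $2/3$.*

*With probability $1-o(1)$, the guarantee holds for every target within infidelity $2^{-\delta n-1}$ of a Haar-random state.*

| Reference | Fraction of targets lost | Worst-case change of target tolerated |
|---|---|---|
| [CLS26] | $\le2^{-\Omega(n)}$ | not considered |
| Theorems 1 and 2 (same test) | $\exp(-\Theta(2^{n/2}))$ | $\Theta(2^{-n/2})$ |
| Theorem 4 (same measurements) | $\le\exp(-2^{(1-\delta)n})$ | $\Omega(2^{-\delta n})$ |

*Table 1. Accuracy and robustness are held constant. Changes of target are measured in infidelity.*

**Related work.** The tests of [HPS25, CLSW26, CLS26] come with singly exponential bounds on their exceptional sets. Du et al. [DLH+26] and Cao and Bai [CB26] give other constant-copy tests for typical targets. We know of no earlier work that finds the order of an exceptional set or its distance from a typical state.

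For random *phase* states, the proof in [CLS26] gives failure probability $\exp(-\Omega(2^{n/3}))$. For Haar states it uses a local escape property that really does fail with probability $2^{-O(n)}$, so tightening its estimates cannot give Theorem 1. We use the theorem of [CLS26] as a black box, and only for unperturbed targets.

Combs are the extremizers of the Donoho–Stark uncertainty principle [DS89]; see [WW21] for $\ell_1$ versions. The contrast between combs and random supports goes back to compressed sensing [CRT06].

## 2 Technical Overview

### 2.1 The test and its gap

The one-shot test picks one of the two bases and a random holdout qubit, and measures all other qubits in that basis. The outcome names an edge $e=\{x,y\}$ of the cube. Write $f_e=(f(x),f(y))$ for a function $f$. The holdout is then compared with the conditional target state, which is proportional to $\psi_e$ or $\hat\psi_e$. An oracle supplies these amplitudes. In the nonadaptive version, the holdout is measured in a random Pauli basis and the comparison is made with classical shadows.

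Define
$$\mathcal E_f(g)=\frac1n\sum_e\operatorname{dist}(g_e,\mathbb Cf_e)^2,\qquad \mathcal D_f(g)=\mathcal E_f(g)+\mathcal E_{\hat f}(\hat g),$$
where the sum is over undirected edges. The test with target $f/\|f\|$ rejects $g$ with probability $\mathcal D_f(g)/2$. Outcomes that are impossible for the target count as rejections.

When $f$ is a nowhere vanishing unit vector, $n\,\mathcal E_f(g)$ is the weighted influence $\mathbf{Inf}_{|f|^2}[g/f]$ of [CLS26]. For any $f\ne0$ we define $\operatorname{gap}(f)$ as the minimum of $\mathcal D_f(g)$ over unit vectors $g\perp f$.

### 2.2 Proof ideas I: Planting a comb

Let $N=2^n$ and scale $f$ so that its entries have mean square $1$. The product state $\phi=|0\rangle^{\otimes n/2}|+\rangle^{\otimes n/2}$ occupies a subcube of $\sqrt N$ points in each basis. Adding $\alpha\phi$ to $f$ raises the squared amplitudes on both subcubes to about $|\alpha|^2/\sqrt N$.

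Only half of the edges at a point of a subcube leave it. Each such edge detects $\phi$ with probability about $\sqrt N/|\alpha|^2$. The edges inside the subcubes can be silenced at a lower-order cost. Adding the two bases, the gap falls to $\sqrt N/|\alpha|^2$. So gap $\gamma$ costs $|\alpha|^2=\sqrt N/\gamma$, and a Gaussian vector has such a component with probability $e^{-\sqrt N/\gamma}$.

### 2.3 Proof ideas II: Nothing is cheaper

Let $f$ be typical and $w$ arbitrary, and suppose that $g\perp f+w$ has $\mathcal D_{f+w}(g)\le\gamma$. There are three steps.

1. **Localization (Section 5).** Both $g$ and $\hat g$ are concentrated on $O(\|w\|^2)$ points. We cut $g$ near the perturbation in each basis. A restricted isometry estimate shows that the two remainders nearly coincide, and the unperturbed principle then forces them to be small.
2. **No shielding (Section 6).** The perturbation could hide $g$ by erasing $f$ around its support. For a Hamming ball this is cheap. But a vector that is sparse in both bases has additive structure, by the polynomial Freiman–Ruzsa theorem. A point in a coset of dimension about $n/2$ has about $n/2$ private neighbours, too many to erase.
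3. **Passing to $\ell_1$ (Section 7).** It follows that $\mathcal E_{f+w}(g)$ is at least roughly $\frac12\sum_x|g(x)|^2/|w(x)|^2\ge\|g\|_1^2/(2\|w\|^2)$, and likewise for $\hat g$.

The $\ell_1$ uncertainty principle now gives $\gamma\|w\|^2\ge(1-o(1))\sqrt N$. Gaussian isoperimetry converts this distance bound into Theorem 1 with the same constant.

### 2.4 Outlook

1. *Smaller $\gamma$.* The bound on $d_0$ shows that the law $d_\gamma\sim\gamma^{-1}2^{-n/2}$ ends by $\gamma\approx1/n$. We do not know whether it holds for all $1/n\ll\gamma\ll1$.
2. *Odd $n$.* Our upper bound on the measure and our lower bound on the distance hold for odd $n$ too. The constructions then lose a factor $3/\sqrt8\approx1.06$, and the exact constant is open.
3. *Fixed $\gamma$.* For a small fixed $\gamma$ we find the rate only up to a factor that tends to $1$ as $\gamma\to0$.

## 3 Preliminaries and conventions

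### 3.1 Notation

We identify $\{0,1\}^n$ with $\mathbb F_2^n$ and write $e_i$ for the standard basis. The unitary Fourier transform is $\hat f=Hf$, where $H_{sx}=N^{-1/2}(-1)^{s\cdot x}$. Norms use counting measure, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\deg_S(y)$ for the number of neighbours of $y$ in $S$.

A *Gaussian* vector has independent standard complex Gaussian entries, so $\Pr[|f(x)|^2>t]=e^{-t}$. Then $\hat f$ is also Gaussian and $f/\|f\|$ is Haar-random. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, with accuracy parameters fixed. Whenever we assume a high-probability property of $f$, we assume it of $\hat f$ too. We always assume $\|f\|^2=(1+o(1))N$ and $\max_x|f(x)|^2\le n$.

The map $g\mapsto\mathcal E_f(g)^{1/2}$ is a seminorm that is bounded by $\|g\|$ and vanishes at $f$. Hence
$$\mathcal D_f(g)\ge\operatorname{gap}(f)\cdot\operatorname{dist}(g,\mathbb Cf)^2.\tag{1}$$

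Let $\Delta_\gamma(f)$ be the Euclidean distance from $f$ to $\{h\ne0:\operatorname{gap}(h)\le\gamma\}$. This set is invariant under nonzero complex scalars, so
$$\Delta_\gamma(f)^2=\|f\|^2\,d_\gamma(f/\|f\|).\tag{2}$$

### 3.2 Results that we cite

**Fact 1 ([CLS26]).** There is $c_0\in(0,1)$ such that a Gaussian $f$ has $\operatorname{gap}(f)\ge c_0$ w.h.p.

**Fact 2 (Gaussian isoperimetry [Led01]).** If $f$ is Gaussian and $\Pr[f\in\mathcal T]\ge1/2$, then $\Pr[\operatorname{dist}(f,\mathcal T)\ge r]\le e^{-r^2}$.

**Fact 3 (Rudelson–Vershynin [RV08, §3], applied to all $N$ characters).** Let $\sigma(x)$ be independent uniform signs. Then
$$\mathbf E\sup_{u,v}|\langle u,\sigma v\rangle|=O\big(n^2\sqrt{k/N}\big),$$
where $u,v$ range over unit vectors whose Fourier transforms are supported in a common set of size at most $k$.

**Fact 4 (Balog–Szemerédi–Gowers [TV06] and polynomial Freiman–Ruzsa [GGMT25]).** For nonempty $A\subseteq\mathbb F_2^n$, let $E(A)$ count the quadruples in $A^4$ with sum zero. Let $L\ge2$.

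- If $E(A)\ge|A|^3/L$, then some $A'\subseteq A$ has $|A'|\ge L^{-O(1)}|A|$ and $|A'+A'|\le L^{O(1)}|A'|$.
- If $|A+A|\le L|A|$, then $A$ is covered by at most $2L^{12}$ cosets of a subspace of size at most $|A|$.

**Fact 5 (from the log-Sobolev inequality [OD14]).** If $v$ is supported on a nonempty set $S$, then $\sum_{e=\{x,y\}}|v(x)-v(y)|^2\ge\ln(N/|S|)\,\|v\|^2$.

## 4 Planting a comb

Let $n$ be even. The vectors $\phi_{ys}=|y\rangle\otimes H|s\rangle$, for $y,s\in\{0,1\}^{n/2}$, form an orthonormal basis. Arrange the coefficients $F_{ys}=\langle\phi_{ys},f\rangle$ in a $\sqrt N\times\sqrt N$ matrix. Let $\operatorname{row}(y)$ and $\operatorname{col}(s)$ be the squared norms of its rows and columns, and put
$$\operatorname{nb}(y,s)=\frac1n\sum_{i=1}^{n/2}\big(\operatorname{row}(y+e_i)+\operatorname{col}(s+e_i)\big).$$

**Lemma 1.** *If $\alpha=F_{ys}\ne0$, then*
$$\Big(1-\frac{|\alpha|^2}{\|f\|^2}\Big)\operatorname{gap}(f)\le\mathcal D_f(\phi_{ys})\le\frac{\operatorname{nb}(y,s)+\operatorname{row}(y)+\operatorname{col}(s)-2|\alpha|^2}{|\alpha|^2}.$$

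*Proof.* The first inequality is (1). For the second, write $\phi=\phi_{ys}$ and $f=\alpha\phi+r$. Only edges that meet the subcube $\{y\}\times\{0,1\}^{n/2}$ contribute to $\mathcal E_f(\phi)$. On each of them, $\operatorname{dist}(\phi_e,\mathbb Cf_e)\le\|r_e\|/|\alpha|$.

A point of the subcube lies on $n$ such edges, and a point of an adjacent subcube lies on one. Therefore
$$|\alpha|^2\,\mathcal E_f(\phi)\le\operatorname{row}(y)-|\alpha|^2+\frac1n\sum_i\operatorname{row}(y+e_i).$$
The Fourier side is the same, with columns in place of rows. ∎

**Proposition 1.** *For large even $n$, every state $\psi$ and every $\gamma\ge0$, we have $d_\gamma(\psi)\le(\min\{\gamma^{-1},n\}+3)/\sqrt N$.*

*Proof.* Take $f=\psi$. Each of $\operatorname{row}$, $\operatorname{col}$ and $\operatorname{nb}$ has average $1/\sqrt N$.

Suppose first that $\gamma\ge1/n$. Choose $(y,s)$ with
$$\operatorname{nb}(y,s)/\gamma+\operatorname{row}(y)+\operatorname{col}(s)\le(\gamma^{-1}+2)/\sqrt N.$$
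Form $h$ by erasing row $y$ and column $s$ and then placing $\alpha$ at $(y,s)$. Here $\alpha$ has the phase of $F_{ys}$, and $|\alpha|^2=\operatorname{nb}(y,s)/\gamma+1/\sqrt N$. Then $\|h-\psi\|^2\le(\gamma^{-1}+3)/\sqrt N$ and $|\alpha|^2\le(n+3)/\sqrt N$.

Erasing does not increase $\operatorname{nb}(y,s)$, so Lemma 1 gives
$$\mathcal D_h(\phi_{ys})\le\gamma\Big(1-\frac1{\sqrt N|\alpha|^2}\Big)\le\gamma\Big(1-\frac1{n+3}\Big).$$
Since $|\alpha|^2/\|h\|^2\le1/(n+3)$ for large $n$, we get $\operatorname{gap}(h)\le\gamma$.

For smaller $\gamma$, choose $(y,s)$ with $n\operatorname{nb}(y,s)+\operatorname{row}(y)+\operatorname{col}(s)\le(n+2)/\sqrt N$. Erase the neighbouring rows and columns as well, and take $|\alpha|^2=1/\sqrt N$. Now $\|h-\psi\|^2\le(n+3)/\sqrt N$ and $\mathcal D_h(\phi_{ys})=0$, so $\operatorname{gap}(h)=0$. In both cases (2) finishes the proof. ∎

**Proposition 2.** *The lower bound in Theorem 1 holds.*

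*Proof.* Let $f$ be Gaussian, so that the $F_{ys}$ are independent Gaussians. Assume $\epsilon<1$ and put $L=(1+\epsilon)\sqrt N/\gamma$. Require that $|F_{00}|^2\in[L,L+1]$, and that every other entry of row $0$ and column $0$ has squared modulus at most $\epsilon/8$. This has probability at least $\frac12e^{-L}(\epsilon/16)^{2\sqrt N}$.

Given this event, w.h.p. $\operatorname{nb}(0,0)\le(1+\epsilon/4)\sqrt N$ and $\|f\|^2\ge N/2$. Lemma 1 then yields
$$\operatorname{gap}(f)\le(1+o(1))(1+\epsilon/2)\sqrt N/L\le\gamma.$$
For $\gamma\le\gamma_0(\epsilon)$, the total probability is at least $e^{-(1+2\epsilon)\sqrt N/\gamma}$. Rescale $\epsilon$. ∎

## 5 Localization of low-energy states

Call $u$ *spectrally sparse* if $\hat u$ has at most $N/n^5$ nonzero entries. Suppose that $\xi(x)$ are independent, mean-zero complex variables bounded by a constant. Apply symmetrization and contraction to their real and imaginary parts, then Fact 3 with $k=2N/n^5$, then Markov's inequality. This shows that w.h.p.
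$$|\langle u,\xi v\rangle|\le n^{-1/4}\|u\|\|v\|\quad\text{for all spectrally sparse }u,v.\tag{3}$$

Taking $\xi=\mathbf 1_{|f|^2>T}-e^{-T}$ for Gaussian $f$ and fixed $T$, we get that w.h.p.
$$\|u\mathbf 1_{|f|^2>T}\|^2\le2e^{-T}\|u\|^2\quad\text{for all spectrally sparse }u.\tag{4}$$

The next lemma says that low energy in one basis rules out concentration in the other. Its averaging over neighbours is modelled on the extension operator of [CLS26].

**Lemma 2.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that a Gaussian $f$ w.h.p. satisfies*
$$|\langle u,b\rangle|\le C_\eta\,\mathcal E_f(b)^{1/2}+\eta$$
*whenever $\|u\|,\|b\|\le1$ and $u$ is spectrally sparse.*

*Proof.* Let $\mathcal A$ be the operator that averages a function over the $n$ neighbours of a point. Put $G=\{y:|f(y)|\ge1/5\}$. A point lies outside $G$ with probability at most $1/25$. So the probability that some point has at least $n/2$ neighbours outside $G$ is at most $4^n25^{-n/2}=o(1)$. We may therefore assume $\mathcal A\mathbf 1_G\ge1/2$ everywhere.

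Choose $T$ with $2e^{-T}=\eta^2/4$, and set
$$q=\mathbf 1_G\,\frac bf,\qquad\xi=\frac{f\,\mathbf 1_{|f|^2\le T}}{\mathcal A\mathbf 1_G}.$$
Then $\|q\|\le5$ and $|\xi|\le2\sqrt T$. Given the moduli of $f$, the $\xi(x)$ are independent with mean zero, so (3) applies.

Suppose that $|f(x)|^2\le T$, that $y\in G$, and that $e=\{x,y\}$ is an edge. Then
$$|b(x)-f(x)q(y)|^2=\frac{\|f_e\|^2}{|f(y)|^2}\operatorname{dist}(b_e,\mathbb Cf_e)^2\le(1+25T)\operatorname{dist}(b_e,\mathbb Cf_e)^2.$$
Average over the neighbours $y\in G$ of $x$, use Jensen's inequality, and sum over $x$. This gives
$$\|b\mathbf 1_{|f|^2\le T}-\xi\,\mathcal Aq\|^2\le4(1+25T)\,\mathcal E_f(b).$$

By (4), $|\langle u,b\mathbf 1_{|f|^2>T}\rangle|\le\eta/2$. It remains to show that $\langle u,\xi\mathcal Aq\rangle=o(1)$.

The operator $\mathcal A$ multiplies the Fourier coefficient at $s$ by $1-2|s|/n$. This exceeds $n^{-1/4}$ in absolute value for at most $2Ne^{-\sqrt n/2}$ values of $s$. Thus $\mathcal Aq=q_1+q_2$, where $q_1$ is spectrally sparse, $\|q_1\|\le5$ and $\|q_2\|\le5n^{-1/4}$. Apply (3) to $q_1$ and the bound on $|\xi|$ to $q_2$. ∎

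**Proposition 3 (Localization).** *For every $\epsilon\in(0,1)$ there are $\kappa,K>0$ such that a Gaussian $f$ w.h.p. has the following property. Let $\|w\|^2\le N/n^6$, $h=f+w$ and $\psi=h/\|h\|$. For every unit $g$ with $\mathcal D_h(g)\le\kappa$ there is a set $S$ with $|S|\le K\|w\|^2$ and*
$$\|g\mathbf 1_{S^c}-\langle\psi,g\rangle\psi\|\le\epsilon,\qquad\frac1n\sum_{y\notin S}\deg_S(y)|g(y)|^2\le\epsilon.\tag{5}$$
*The same holds for $\hat g$ and $\hat\psi$, with a set $S'$.*

*Proof.* Put $\eta=c_0\epsilon^2/100$. Choose $\kappa\le\eta$ such that $1/\kappa$ is an integer and $C_\eta\sqrt{5\kappa}\le\eta$. Define $\rho$ by $\rho^{2\kappa}=1/5$. Except with probability $4^n\rho^{2\kappa n}=o(1)$, every point has at most $\kappa n$ neighbours $y$ with $|f(y)|<\rho$.

*Step 1: Choose a cut.* Let
$$S_0=\{x:|w(x)|>\kappa\rho/2\},\qquad S_{j+1}=S_j\cup\{y:\deg_{S_j}(y)>\kappa n\}.$$
Then $|S_0|\le4\|w\|^2/(\kappa\rho)^2$ and $|S_{j+1}|\le(1+1/\kappa)|S_j|$. Some $j<1/\kappa$ has $\|g\mathbf 1_{S_{j+1}\setminus S_j}\|^2\le\kappa$. Take $S=S_j$. It has the required size, and
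$$\frac1n\sum_{y\notin S}\deg_S(y)|g(y)|^2\le2\kappa.\tag{6}$$

*Step 2: The remainder has low unperturbed energy.* Write $g=p+b$, where $p=g\mathbf 1_S$. Edges inside $S$ contribute nothing to $\mathcal E_f(b)$. Edges leaving $S$ contribute at most $2\kappa$, by (6). Edges with $|f|<\rho$ at both ends contribute at most $\kappa$, because each point lies on at most $\kappa n$ of them.

On every other edge, $b_e=g_e$ and $\|w_e\|\le\kappa\|f_e\|$. The projections onto $\mathbb Cf_e$ and $\mathbb Ch_e$ then differ by at most $\kappa$ in norm. These edges therefore contribute at most $\mathcal E_h(g)+\kappa$. In total, $\mathcal E_f(b)\le5\kappa$.

The same construction on the Fourier side gives $g=p'+b'$, with $Hp'=\hat g\mathbf 1_{S'}$ and $\mathcal E_{\hat f}(Hb')\le5\kappa$.

*Step 3: The two remainders agree.* We have $b-b'=p'-p$, $b\perp p$ and $b'\perp p'$. Both $p'$ and $Hp$ are spectrally sparse. Lemma 2, for $f$ and for $\hat f$, gives
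$$\|b-b'\|^2=\langle b,p'\rangle+\langle Hb',Hp\rangle\le4\eta.$$
Hence $\mathcal D_f(b)\le5\kappa+2(5\kappa+4\eta)\le23\eta$. By Fact 1 and (1), $\operatorname{dist}(b,\mathbb Cf)\le\epsilon/2$.

Finally, let $\psi_0=f/\|f\|$. Then $\|\psi-\psi_0\|=o(1)$ and $|\langle\psi_0,p\rangle|^2\le n|S|/\|f\|^2=o(1)$. So the projection $\langle\psi_0,b\rangle\psi_0$ is within $o(1)$ of $\langle\psi,g\rangle\psi$, which proves (5). ∎

## 6 Doubly sparse vectors cannot be shielded

We first extract additive structure from double sparsity. The argument is in the spirit of approximate duality [BLR14].

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $L\ge2$ and $|A|,|B|\le L\sqrt N$, and suppose $\|\mathbf 1_BH\mathbf 1_A\|\ge1/L$. Then some coset of a subspace of size at most $L\sqrt N$ contains at least $L^{-C_1}\sqrt N$ points of $A$.*

*Proof.* Take unit singular vectors $u$ on $A$ and $v$ on $B$, with $\mathbf 1_B\hat u=\sigma v$, $\mathbf 1_A\hat v=\sigma u$ and $\sigma\ge1/L$. The second equation gives $\|u\|_\infty\le L\sqrt{|B|/N}$. The first, with Cauchy–Schwarz, gives
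$$\frac1{L^4|B|}\le\sum_s|\hat u(s)|^4\le\frac{\|u\|_\infty^4E(A)}N.$$
Thus $E(A)\ge N^3/(L^8|B|^3)\ge N^{3/2}/L^{11}$.

It follows that $E(A)\ge|A|^3/L^{14}$. Since $E(A)\le|A|^3$, we also have $|A|\ge\sqrt N/L^4$. Apply the two parts of Fact 4 in turn and take the most populated coset. ∎

For this section and the next, fix $\epsilon\in(0,1/100)$ and put
$$T=\ln(2/\epsilon^2),\qquad m(z)=\min\{|z|^2,T\}.$$
The function $m$ is $2\sqrt T$-Lipschitz, and $\mathbf E\,m(f(x))=1-\epsilon^2/2$. Say that $x\in R$ is *shielded by $R$* if
$$\frac1n\sum_{y\sim x,\ y\notin R}m(f(y))<\frac12-\epsilon.$$

**Proposition 4.** *Let $c_1=1/(C_1+2)$. A Gaussian $f$ w.h.p. has the following property. Whenever $|R|,|R'|\le n^{c_1}\sqrt N$, the set $W$ of points shielded by $R$ satisfies $\|\mathbf 1_{R'}H\mathbf 1_W\|<n^{-c_1}$.*

*Proof.* For each subspace $V$ with $|V|\le n\sqrt N$, fix $I\subseteq[n]$ such that $(e_i)_{i\in I}$ is a basis of $\mathbb F_2^n/V$. Then $|I|\ge n/2-\log_2n$. For a fixed coset $x_0+V$, the points $x+e_i$ with $x\in x_0+V$ and $i\in I$ are all distinct.

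Call $x\in x_0+V$ *poor* if $\sum_{i\in I}m(f(x+e_i))<(1-\epsilon)n/2$. By Hoeffding's inequality this has probability $\pi=e^{-\Omega_\epsilon(n)}$. By distinctness, these events are independent. With $j=\lceil\sqrt N/n\rceil$, the coset has $j$ or more poor points with probability at most
$$(e|V|\pi/j)^j\le(en^2\pi)^j\le2^{-j}.$$
There are at most $2^{n^2+n}$ cosets. So w.h.p. each of them has at most $\sqrt N/n$ poor points.

If $x\in x_0+V$ is shielded but not poor, then at least $\epsilon n/(2T)$ of the points $x+e_i$, $i\in I$, lie in $R$. Using distinctness again,
$$|W\cap(x_0+V)|\le\frac{\sqrt N}n+\frac{2T|R|}{\epsilon n}=O_\epsilon(n^{c_1-1})\sqrt N.$$
If the conclusion failed, Lemma 3 with $L=n^{c_1}$ would give such a coset containing at least $n^{-c_1C_1}\sqrt N=n^{2c_1-1}\sqrt N$ points of $W$. This is impossible for large $n$. ∎

## 7 From influence to the $\ell_1$ norm

Set $c=c_1/3$. A *restriction* of a vector is its product with an indicator function.

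**Proposition 5.** *For every $\epsilon>0$ there is $\gamma_0>0$ such that a Gaussian $f$ w.h.p. has the following property. Let $n^{-c}\le\gamma\le\gamma_0$, $\|w\|^2\le2\sqrt N/\gamma$ and $h=f+w$. Let $g\perp h$ be a unit vector with $\mathcal D_h(g)\le\gamma$. Then there are restrictions $a$ of $g$ and $a'$ of $\hat g$ with*
$$\|g-a\|\le\epsilon,\qquad\|\hat g-a'\|\le\epsilon,\qquad\|a\|_1^2+\|a'\|_1^2\le(2+\epsilon)\,\gamma\|w\|^2.$$

*Proof.* It suffices to prove this for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$ in the conclusions. Since $g\perp h$, Proposition 3 gives sets $S,S'$ of size $O_\epsilon(\sqrt N/\gamma)$ with $\|g\mathbf 1_{S^c}\|\le\epsilon$ and $\|\hat g\mathbf 1_{S'^c}\|\le\epsilon$. Define
$$R=S\cup\{y:|w(y)|>\epsilon/(2\sqrt T)\}\cup\{y:\deg_S(y)>\epsilon^2\gamma n\}.$$
Then $|R|=O_\epsilon(\sqrt N/\gamma^2)\le n^{c_1}\sqrt N$ for large $n$.

Let $W$ be the set shielded by $R$. The vector $g$ is within $\epsilon$ of the spectrally sparse vector $H(\hat g\mathbf 1_{S'})$. So Proposition 4 and (4) give
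$$\|g\mathbf 1_W\|\le2\epsilon,\qquad\|g\mathbf 1_{|f|^2>T}\|\le2\epsilon.\tag{7}$$

Consider an edge $e=\{x,y\}$ with $x\in S\setminus W$ and $y\notin R$. We have
$$\operatorname{dist}(g_e,\mathbb Ch_e)+|g(y)|\ \ge\ \operatorname{dist}\big((g(x),0),\mathbb Ch_e\big)\ \ge\ |g(x)|\Big(\frac{m(h(y))}{|h(x)|^2+T}\Big)^{1/2}.$$
Since $y\notin R$, we also have $m(h(y))\ge m(f(y))-\epsilon$. For the same reason, the sum of $|g(y)|^2/n$ over all these edges is at most $\epsilon^2\gamma$. Minkowski's inequality over these edges, together with the definition of $W$, yields
$$\Big(\frac12-2\epsilon\Big)\sum_{x\in S\setminus W}\frac{|g(x)|^2}{|h(x)|^2+T}\le\big(\mathcal E_h(g)^{1/2}+\epsilon\sqrt\gamma\big)^2\le\mathcal E_h(g)+3\epsilon\gamma.\tag{8}$$

Let $a=g\mathbf 1_A$, where
$$A=\{x\in S\setminus W:\ |f(x)|^2\le T,\ |h(x)|^2\ge T/\epsilon^2\}.$$
By (8), the points of $S\setminus W$ with $|h|^2<T/\epsilon^2$ carry squared norm at most $6T\gamma/\epsilon^2$. This is at most $\epsilon^2$ if $\gamma_0$ is small. With (7), we get $\|g-a\|\le6\epsilon$.

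On $A$ we have $|f|\le\epsilon|h|$ and $T\le\epsilon^2|h|^2$, so $|h|^2+T\le(1+O(\epsilon))|w|^2$. By Cauchy–Schwarz and (8),
$$\|a\|_1^2\le\sum_{x\in A}\frac{|g(x)|^2}{|h(x)|^2+T}\cdot\sum_{x\in A}\big(|h(x)|^2+T\big)\le(2+O(\epsilon))\big(\mathcal E_h(g)+3\epsilon\gamma\big)\|w\|^2.$$
Construct $a'$ in the same way from $\hat f,\hat w,\hat g$. Add the two bounds, using $\|\hat w\|=\|w\|$ and $\mathcal D_h(g)\le\gamma$. ∎

The classical uncertainty principle enters through the inequality
$$|\langle a',\hat a\rangle|\le\frac{\|a\|_1\|a'\|_1}{\sqrt N}\le\frac{\|a\|_1^2+\|a'\|_1^2}{2\sqrt N}.\tag{9}$$
We also need its near-equality case. Stability results of this kind are known in much greater generality [ET12]; we include a direct proof.

**Lemma 4.** *Suppose that $\|a\|,\|a'\|\le1$, that $|\langle a',\hat a\rangle|\ge1-\theta$, and that $\|a\|_1^2+\|a'\|_1^2\le(2+\theta)\sqrt N$. If $\theta$ is small enough, some Dirac comb $\phi$ has $|\langle\phi,a\rangle|\ge1-o_\theta(1)$, where $o_\theta(1)\to0$ as $\theta\to0$, uniformly in $n$.*

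*Proof.* By (9), both $\ell_1$ norms are $(1+o_\theta(1))N^{1/4}$. Multiply $a'$ by a phase so that $\langle a',\hat a\rangle>0$. Draw $x$ and $s$ independently, with probabilities proportional to $|a(x)|$ and $|a'(s)|$. Let $\zeta(x,s)$ be the phase of $a(x)\overline{a'(s)}(-1)^{s\cdot x}$. Then
$$\mathbf E\zeta=\frac{\sqrt N\langle a',\hat a\rangle}{\|a\|_1\|a'\|_1}=1-o_\theta(1),$$
so $\mathbf E|\zeta-1|=o_\theta(1)$. Also,
$$\zeta(x,s)\,\overline{\zeta(x_0,s)}\;\overline{\zeta(x,s_0)}\,\zeta(x_0,s_0)=(-1)^{(x+x_0)\cdot(s+s_0)}.$$
Averaging over an independent copy $(x_0,s_0)$ of $(x,s)$, we can fix $x_0,s_0$ and $0<r=o_\theta(1)$ with
$$\Pr[(x+x_0)\cdot(s+s_0)=1]+\mathbf E|\zeta(x,s_0)-1|\le r^2.$$

Let $U_t=\{z:\Pr_s[z\cdot(s+s_0)=1]\le t\}$. Put $U=U_r$ and $V=U+U$, so that $U\subseteq V\subseteq U_{2r}$. Parseval's identity for the law of $s$ gives
$$(1-4r)^2|U_{2r}|\le N\|a'\|^2/\|a'\|_1^2\le(1+o_\theta(1))\sqrt N.$$
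Markov's inequality gives $\Pr[x\in x_0+U]\ge1-r$, and hence $|U|^{1/2}\ge(1-r)\|a\|_1$. So both $|U|$ and $|V|$ are $(1+o_\theta(1))\sqrt N$. In particular $|V|<\frac32|U|$.

For $z=u_1+u_2\in V$, the sets $U+u_1$ and $U+u_2$ lie in $V$, so $|U\cap(U+z)|>|U|/2$. Thus $U+z$ meets $U+z'$ for all $z,z'\in V$, which means $z+z'\in V$. So $V$ is a subspace, and its size forces $\dim V=n/2$.

The comb $\phi$ with parameters $V,x_0,s_0$ satisfies
$$|\langle\phi,a\rangle|=N^{-1/4}\|a\|_1\,\big|\mathbf E[\zeta(x,s_0)\mathbf 1_{x\in x_0+V}]\big|=1-o_\theta(1).\qquad∎$$

## 8 Finishing the proof

Let $\theta>0$ be small. Let $\mathcal T$ be the set of $f$ that satisfy Proposition 5 with accuracy $\theta$. It has Gaussian measure $1-o(1)$.

*Proof of Theorems 1 and 2.* Let $f\in\mathcal T$, and suppose that $\operatorname{gap}(f+w)\le\gamma$ with $\|w\|^2\le2\sqrt N/\gamma$. The restrictions from Proposition 5 satisfy $|\langle a',\hat a\rangle|\ge1-2\theta$. By (9),
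$$1-2\theta\le(1+\theta/2)\,\gamma\|w\|^2/\sqrt N.$$
Consequently,
$$\Delta_\gamma(f)^2\ge(1-3\theta)\sqrt N/\gamma\qquad\text{for all }f\in\mathcal T.\tag{10}$$
Take $\theta=\epsilon/4$. With (2), this is the second part of Theorem 2. The first part is Proposition 1.

Inequality (10) also says that every vector of gap at most $\gamma$ has squared distance at least $(1-3\theta)\sqrt N/\gamma$ from $\mathcal T$. Fact 2 gives the upper bound in Theorem 1. The lower bound is Proposition 2. ∎

*Proof of Theorem 3.* Let $h$ be Gaussian. By Fact 2, and Proposition 2 with accuracy $\theta$,
$$\Pr\Big[\operatorname{dist}(h,\mathcal T)^2\ge(1+2\theta)\sqrt N/\gamma\ \Big|\ \operatorname{gap}(h)\le\gamma\Big]\le e^{-\theta\sqrt N/\gamma}.$$
Outside this event, $h=f+w$ with $f\in\mathcal T$ and $\gamma\|w\|^2\le(1+2\theta)\sqrt N$.

For any $g$ as in the theorem, Proposition 5 supplies $a,a'$ that meet the hypotheses of Lemma 4 with parameter $O(\theta)$. Since $\|g-a\|\le\theta$, it remains to choose $\theta$ small in terms of $\epsilon$. ∎

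*Proof of Corollary 1.* Write $\Delta=\Delta_\gamma$ and $r^2=\sqrt N/(2\gamma)$. By (10), a Gaussian $f$ has $\Delta(f)\ge r$ w.h.p.

For part 1, let the subspace be the range of an $N\times d$ Gaussian matrix $G$. We use Schechtman's increment argument [Sch89]. Given unit vectors $u,v$, multiply $v$ by a phase so that $\langle u,v\rangle\ge0$. This preserves $\Delta(Gv)$ and does not increase $\|u-v\|$.

Now $X=G(u+v)/2$ and $Y=G(u-v)/2$ are independent. The difference $\Delta(X+Y)-\Delta(X-Y)$ is odd and $2$-Lipschitz in $Y$. So $\Delta(Gu)-\Delta(Gv)$ is subgaussian with constant $O(\|u-v\|)$. For a fixed unit $u_0$, Dudley's inequality gives
$$\mathbf E\sup_{\|u\|=1}|\Delta(Gu)-\Delta(Gu_0)|=O(\sqrt d).$$
The supremum is $2$-Lipschitz in $G$. If $c'$ is small, it is therefore below $r/2$ w.h.p., and then $\Delta(Gu)>0$ for every unit $u$.

For the converse, it suffices to treat $d=\lceil4\sqrt N/\gamma\rceil$. Take $f=Gu$ with $u=G^*\phi_{00}/\|G^*\phi_{00}\|$. Then $|F_{00}|^2=(1+o(1))d$ w.h.p., and the other $F_{ys}$ are independent Gaussians. Lemma 1 gives $\operatorname{gap}(f)\le(3+o(1))\sqrt N/d<\gamma$ w.h.p.

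For part 2, Fact 2 gives $\Pr[\Delta(Uf)\le r/2]\le e^{-r^2/4}$ for each fixed unitary $U$. Circuits with at most $k\le N$ gates have a $1/N$-net in operator norm of size $e^{O(kn)}$. Take a union bound over the net and use that $\Delta$ is $1$-Lipschitz. ∎

## 9 A less fragile test

Proposition 3 allows perturbations far larger than $\sqrt N$. To exploit this, we add a score that detects the localized part of a state through its *unweighted* influence.

*Proof of Theorem 4.* Put $T=128/(\delta\epsilon)$. Apply Proposition 3 with accuracy $T^{-4}$ to obtain $\kappa$ and $K$. For a unit target $\psi$, define
$$A=\{x:T^{-2}\le N|\psi(x)|^2\le T\},\qquad\chi=\frac{\mathbf 1_A}{\sqrt N\,\psi},$$
and the quadratic forms
$$\mathcal R(g)=\|g\mathbf 1_{A^c}\|^2+\frac Tn\sum_{e=\{x,y\}}|\chi(x)g(x)-\chi(y)g(y)|^2,$$
$$\mathcal Q(g)=\frac{\mathcal D_\psi(g)}\kappa+\frac4\delta\Big(\mathcal R(g)+\frac2T\|g\|^2\Big).$$

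The form $\mathcal Q$ is positive semidefinite, with norm at most some $B=B(\delta,\epsilon)$. Each of its terms has the shape $\frac1n\sum_e\langle g_e,O_eg_e\rangle$ in one of the two bases. Here $O_e$ is a $2\times2$ matrix of norm $O_{\delta,\epsilon}(1)$, determined by the two target amplitudes on $e$. So the classical shadow of the holdout qubit gives a bounded unbiased estimator of $\mathcal Q$. The test estimates $\mathcal Q$ to within $\epsilon/5$ from $O_{\delta,\epsilon}(1)$ copies, and accepts if the estimate is below $3\epsilon/4$.

We show that for Gaussian $f$, w.h.p. the test works for every $\psi\propto f+w$ with $\|w\|^2\le N^{1-\delta}$. This gives the last claim of the theorem. Fact 2 then gives the bound on the fraction of targets lost.

*Soundness.* We claim that $1-|\langle\psi,g\rangle|^2\le\mathcal Q(g)$ for all unit $g$. This is trivial if $\mathcal D_\psi(g)>\kappa$. Otherwise take $S$ from Proposition 3, so that $|S|\le KN^{1-\delta}$, and put $v=\chi g\mathbf 1_S$.

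On an edge with $x\in S$ and $y\notin S$,
$$|v(x)-v(y)|^2\le2|\chi(x)g(x)-\chi(y)g(y)|^2+2T^2|g(y)|^2.$$
Fact 5 and the second part of (5) now give, for large $n$,
$$\frac\delta2\|v\|^2\le\frac2n\sum_{e=\{x,y\}}|\chi(x)g(x)-\chi(y)g(y)|^2+2T^{-2}.$$
Since $\|g\mathbf 1_{S\cap A}\|^2\le T\|v\|^2$, we obtain $\|g\mathbf 1_S\|^2\le\frac4\delta(\mathcal R(g)+1/T)$. The first part of (5) gives $1-|\langle\psi,g\rangle|^2\le\|g\mathbf 1_S\|^2+2T^{-4}$. This proves the claim, which extends to mixed states by linearity.

*Completeness.* We have $\|\sqrt N\psi-f\|=o(\sqrt N)$, uniformly in $w$. By the law of large numbers for the entries of $f$,
$$|A^c|/N\le T^{-2}+e^{-T}+o(1),\qquad\|\psi\mathbf 1_{A^c}\|^2\le T^{-2}+(T+1)e^{-T}+o(1).$$
Since $\chi\psi=\mathbf 1_A/\sqrt N$, it follows that $\mathcal R(\psi)\le\|\psi\mathbf 1_{A^c}\|^2+T|A^c|/N\le2/T$. Hence $\mathcal Q(\psi)\le\epsilon/8$.

A state of infidelity at most $\epsilon'$ therefore has $\mathcal Q\le2\mathcal Q(\psi)+2B\epsilon'$. This is at most $\epsilon/2$ for $\epsilon'=\epsilon/(8B)$. ∎

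## References

- [BLR14] E. Ben-Sasson, S. Lovett, N. Ron-Zewi. An additive combinatorics approach relating rank to communication complexity. *J. ACM* 61, 2014.
- [CB26] Y. Cao, G. Bai. Sharp transitions of copy complexity in local certification of typical pure states. arXiv:2611.34742.
- [CLS26] A. Coladangelo, J. Li, J. Slote. Robust quantum state certification and uncertainty principles for total influence. arXiv:2607.27184.
- [CLSW26] A. Coladangelo, J. Li, J. Slote, E. Wu. The power of two bases: robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. *STOC* 2026. arXiv:2602.11616.
- [CRT06] E. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory* 52, 2006.
- [DLH+26] Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, X. Ma. Certifying localizable quantum properties with constant sample complexity. arXiv:2509.17580.
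- [DS89] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.
- [ET12] T. Eisner, T. Tao. Large values of the Gowers–Host–Kra seminorms. *J. Anal. Math.* 117, 2012.
- [GGMT25] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. *Ann. of Math.* 201, 2025.
- [GHO26] M. Gupta, W. He, R. O'Donnell. Few single-qubit measurements suffice to certify any quantum state. *STOC* 2026.
- [HPS25] H.-Y. Huang, J. Preskill, M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. *Nature Physics* 21, 2025.
- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [RV08] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
- [Sch89] G. Schechtman. A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 1989.
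- [TV06] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
- [WW21] A. Wigderson, Y. Wigderson. The uncertainty principle: variations on a theme. *Bull. Amer. Math. Soc.* 58, 2021.
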